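# Testing the axioms for likelihood gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which finite lists of strict choices are allowed by Giang's axioms for likelihood gambles. A list is allowed exactly when, for some ultrametric on the ordered prizes, the largest likelihood-weighted gain in each choice exceeds the largest likelihood-weighted loss. These are also exactly the lists on which Bayesians with a common second-order utility and different priors can agree once the evidence is replicated. Deciding whether a list is allowed is equivalent to solving a mean-payoff game. Some allowed lists have no binary utility, so the representation originally proposed for the axioms needs an additional hypothesis.

## 1 Choices among likelihood gambles

A likelihood gamble $\{\ell_1/g_1,\dots,\ell_q/g_q\}$ pays the reward $g_i$ if the $i$-th statistical model is true. The numbers $\ell_i$ are the likelihoods of the models, normalized so that the largest is 1. There is no prior. A reward is a *prize* in $[0,1]$ or another gamble. All gambles here are finite, and a prospect of likelihood zero is regarded as absent.

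Giang [10] imposes six axioms on a preference relation $\succeq$. All likelihood vectors below are normalized.

(A1) Weak order. Any two gambles are comparable, and $\succeq$ is transitive.

(A2) Archimedean axiom. If $f\succ g\succ v$, then $\{\alpha_1/f,\alpha_2/v\}\succ g\succ\{\beta_1/f,\beta_2/v\}$ for some $(\alpha_i)$ and $(\beta_i)$.

(A3) Independence. If $f\succeq g$, then $\{\alpha_1/f,\alpha_2/v\}\succeq\{\alpha_1/g,\alpha_2/v\}$.

(A4) Compound gamble. If $f_i=\{\beta_{ij}/f_{ij}\}_j$ for $i=1,2$, then $\{\alpha_1/f_1,\alpha_2/f_2\}\sim\{\alpha_i\beta_{ij}/f_{ij}\}_{i,j}$.

(A5) Idempotence. $\{\alpha_i/f\}_i\sim f$.

(A6) Numerical order. Prizes satisfy $x\succeq y$ iff $x\ge y$.

We require positive likelihoods in A2, since otherwise it says nothing.

In [10] a decision maker's ambiguity attitude is inferred from one observed price. Suppose that we observe many of her choices. *How can we tell whether she obeys the axioms at all?*

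**Definition 1** *A* record *is a finite list of observations $(f_k,g_k)$, $1\le k\le r$. It is* consistent *if some relation satisfying A1–A6 has $f_k\succ g_k$ for every $k$.*

A price measured with finite precision is covered by two observations, $x\prec G\prec x'$.

One might try to answer the question by fitting the utility function of [10]. Let $\mathcal B$ be the set of pairs $\langle\alpha,\beta\rangle\in[0,1]^2$ with $\max(\alpha,\beta)=1$. It is totally ordered by putting $\langle\alpha,\beta\rangle\ge_*\langle\alpha',\beta'\rangle$ iff $\alpha\ge\alpha'$ and $\beta\le\beta'$.

**Definition 2** *A* binary utility *is a map $U$ from gambles to $\mathcal B$ that is strictly increasing on prizes and satisfies $U(\{\ell_i/g_i\}_i)=\max_i\ell_iU(g_i)$, coordinate by coordinate.*

The order induced by a binary utility satisfies A1 and A3–A6. However, Section 5 gives a consistent record with no binary utility. The test must therefore be derived from the axioms themselves, which we do in Section 2. Section 3 gives its Bayesian meaning, and Section 4 determines its complexity.

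Notation convention. Axiom A4 lets us split off a group of prospects and put it back, and A3 lets us replace the group by an indifferent one in between. Together with A5, this flattens nested rewards and merges equal prizes. So every gamble is indifferent to its *reduced form*, a finitely supported function $f:[0,1]\to[0,1]$ with maximum 1, where $f(x)$ is the largest likelihood of receiving $x$. The reduced form of $\{\alpha/f,\beta/g\}$ is the pointwise maximum $\alpha f\vee\beta g$. Conversely, a weak order defined through reduced forms satisfies A4 and A5. We work with reduced forms and identify a prize with the gamble that pays it surely.

## 2 Testing the axioms

For a threshold $t\in(0,1]$ put
$$a_t(f)=\max_{x\ge t}f(x),\qquad b_t(f)=\max_{x<t}f(x),\qquad \Pi_t(f)=\langle a_t(f),b_t(f)\rangle\in\mathcal B .$$
The number $d_t(f)=\min(a_t(f),b_t(f))=a_t(f)b_t(f)$ measures the doubt about whether $f$ reaches $t$. If $\Pi_t(f)\ge_*\Pi_t(g)$, then
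$$d_t(f\vee g)=a_t(f)b_t(g)\ge a_t(g)b_t(f),\tag{1}$$
and the inequality is strict exactly when $\Pi_t(f)>_*\Pi_t(g)$.

Let $x_0<\dots<x_n$ be the prizes that occur in the record, with $n\ge1$. We call $(x_{j-1},x_j]$ *gap* $j$, and write $a_j,b_j,\Pi_j,d_j$ for the quantities at the threshold $x_j$.

**Definition 3** *A* height vector *is a vector $h\in(0,\infty)^n$. For prizes $y<x$ of the record, let $D_h(y,x)$ be the largest height of a gap between them. For gambles on these prizes, the* gain *of $f$ over $g$ is*
$$W_h(f,g)=\max_{x>y}f(x)g(y)D_h(y,x)=\max_j h_j\,a_j(f)\,b_j(g).\tag{2}$$

The distance $D_h$ is an ultrametric. The product $f(x)g(y)$ is the likelihood of the compound model in which $f$ pays $x$ and $g$ pays $y$. By (1), the maximum of $h_jd_j(f\vee g)$ is the larger of the two gains. Hence
$$W_h(f,g)>W_h(g,f)\iff \Pi_j(f)>_*\Pi_j(g)\text{ for every }j\text{ maximizing }h_jd_j(f\vee g).\tag{3}$$

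Four lemmas lead to the main theorem. The first turns heights into a preference relation.

**Lemma 1** *Partition $(0,1]$ into finitely many intervals of the form $(y,y']$, and let $H$ be a positive function that is constant on each. Let $t(u)$ be the largest maximizer of $H(t)d_t(u)$. Put $f\succeq_Hg$ iff $\Pi_t(f)\ge_*\Pi_t(g)$ at $t=t(f\vee g)$. Then $\succeq_H$ satisfies A1–A6.*

**Proof.** The largest maximizer exists because $H(t)d_t(u)$ is also constant on finitely many intervals $(y,y']$. Completeness is clear. If $x>y$, then $t(x\vee y)\in(y,x]$, which gives A6. We use the following immediate fact.

(∗) If $\alpha>0$ and $\alpha d_s(u)\le d_s(u')$ for all $s$, with equality at $s=t(u')$, then $t(u)=t(u')$.

*Transitivity.* Take three gambles, let $u'$ be their pointwise maximum, and let $t=t(u')$. Name them so that $\Pi_t(f)\ge_*\Pi_t(g)\ge_*\Pi_t(v)$. Then $d_t(u')=a_t(f)b_t(v)=d_t(f\vee v)$, so by (∗) the pair $f,v$ is compared at $t$.

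Suppose $a_t(g)=1$; the case $b_t(g)=1$ is symmetric. Then $d_t(g\vee v)=d_t(u')$, so $g,v$ are compared at $t$. If $b_t(g)=b_t(v)$, the same holds for $f,g$, and all three gambles are ordered by $\Pi_t$. Otherwise $v$ is strictly worse than both $f$ and $g$. In either case the relation is transitive on the triple.

*Independence.* Let $f'=\alpha f\vee\beta v$ and $g'=\alpha g\vee\beta v$, and suppose $g'\succ_Hf'$. We show that $g\succ_Hf$. Put $u=f\vee g$, $u'=f'\vee g'$ and $t=t(u')$. Since $u'\ge\alpha u$ pointwise, $d_s(u')\ge\alpha d_s(u)$ for all $s$.

Either $a_t(g')>a_t(f')$ or $b_t(g')<b_t(f')$, and by symmetry we assume the former. Then $a_t(u')=\alpha a_t(g)>\alpha a_t(f)$. So $b_t(f)=1$ and $\Pi_t(g)>_*\Pi_t(f)$. Moreover $d_t(u')\le\alpha a_t(g)=\alpha d_t(u)$. By (∗), $t(u)=t$, and so $g\succ_Hf$.

*Archimedean axiom.* Let $f\succ_Hg$ and $u=f\vee g$. By (1), the maximum of $H(t)d_t(u)$ is positive. For any gamble $v$,
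$$d_t(u)\le d_t(u\vee\varepsilon v)\le\max(d_t(u),\varepsilon).$$
So $t(u\vee\varepsilon v)=t(u)$ for small $\varepsilon>0$. The strict inequality (1) at this threshold survives small changes. Thus $f\vee\varepsilon v\succ_Hg$ and $f\succ_Hg\vee\varepsilon v$ for small $\varepsilon$, which gives both halves of A2. ∎

This decision maker finds the threshold with the greatest weighted doubt and compares the two gambles there.

For the next three lemmas, let $\succeq$ be any relation satisfying A1 and A3–A6. Say that $g$ *absorbs* $f$, written $f\sqsubseteq g$, if $f\vee g\sim g$. Write $f\sqsubset g$ if in addition $f\not\sim g$.

**Lemma 2**

*(i) The relation $\sqsubseteq$ is a preorder with symmetric part $\sim$, in which $f\vee g$ is a least upper bound of $f$ and $g$. It contains the pointwise order. If $f\sqsubseteq g$, then $\alpha f\vee\beta v\sqsubseteq\alpha g\vee\beta v$.*

*(ii) If $f\succeq g$, then $f\succeq\alpha f\vee\beta g\succeq g$.*

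*(iii) If $f\succeq g\succeq v$, then $g\sqsubseteq f\vee v$.*

*(iv) Two gambles that absorb a common gamble are comparable under $\sqsubseteq$.*

**Proof.** By A3, mixing preserves indifference. So the indifference classes form a semilattice under $\vee$, and (i) follows. Part (ii) is A3 together with $\alpha f\vee\beta f=f$.

For (iii), put $u=f\vee v$. Then $u=f\vee u\succeq g\vee u\succeq v\vee u=u$.

For (iv), let $f$ and $g$ absorb $c$, with $f\succeq g$. Put $u=f\vee g$, so that $f\succeq u\succeq g$. If $u\succeq c$, then (iii) gives $g\sqsubseteq u\sqsubseteq f\vee c\sim f$. If $c\succeq u$, it gives $f\sqsubseteq u\sqsubseteq c\vee g\sim g$. ∎

We now extract inequalities between heights from the preference. Represent gap $j$ by the gamble $m_j=x_{j-1}\vee x_j$.

**Definition 4** *There is an* arc *$j\xrightarrow{q}l$ if there are a gamble $c$, absorbed by both $m_j$ and $m_l$, and numbers $\sigma,\tau\in(0,1]$ with $q=\tau/\sigma$, such that*
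$$c\vee\sigma m_j\sqsubset c\vee\tau m_l.\tag{4}$$

**Lemma 3** *For every finite set of arcs there is a height vector with $h_j<qh_l$ for each arc $j\xrightarrow{q}l$ in the set.*

**Proof.** First, (4) remains true when $\sigma$ and $\tau$ are divided by $\mu=\max(\sigma,\tau)$. If it did not, Lemma 2(iv) would give $c\vee(\tau/\mu)m_l\sqsubseteq c\vee(\sigma/\mu)m_j$. Applying the map $v\mapsto c\vee\mu v$ to both sides would contradict (4). So we may always take $\max(\sigma,\tau)=1$.

We show by induction on length that every closed walk of arcs has label product greater than 1. For a loop, (4) forces $\sigma<\tau$.

In a longer walk, choose consecutive arcs $i\xrightarrow{p}j\xrightarrow{q}l$ such that $m_j$ is $\sqsubseteq$-minimal on the walk. By Lemma 2(iv), both $m_i$ and $m_l$ are comparable with $m_j$, so both absorb it. It suffices to produce an arc $i\xrightarrow{pq}l$.

The first arc gives $c\vee\sigma m_i\sqsubset c\vee\tau m_j\sqsubseteq c\vee\tau m_i$. Hence $p>1$, and after normalization
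$$c\vee p^{-1}m_i\sqsubset c\vee m_j\sim m_j.\tag{5}$$
If $q\ge1$, the required arc is given by
$$c\vee(pq)^{-1}m_i\sqsubseteq c\vee p^{-1}m_i\sqsubset m_j\sqsubseteq c\vee m_l .$$
If $q<1$, the second arc has a witness $c'\sqsubseteq m_j$ with $m_j\sqsubset c'\vee qm_l\sqsubseteq m_j\vee qm_l$. By (5),
$$m_j\vee p^{-1}m_i\sim m_j\vee c\vee p^{-1}m_i\sim m_j\sqsubset m_j\vee qm_l.$$
This is the required arc, with witness $m_j$. The induction is complete.

Now divide the labels of the given arcs by a common factor greater than 1, so close to 1 that all simple cycles keep a product of at least 1. Let $h_j$ be the least product along a walk of these arcs starting at $j$, the empty walk included. Then $h_j<qh_l$ for each given arc. ∎

Call gap $j$ *visible* from the prize $x_i$ if $x_i\sqsubseteq m_j$.

**Lemma 4** *Let $u$ be a gamble on $x_0,\dots,x_n$ with $u(x_i)=1$, and put $e_j=x_i\vee d_j(u)m_j$. Visibility is understood from $x_i$.*

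*(i) $e_j\sqsubseteq u$ for every gap $j$.*

*(ii) For every gap $j$ there is a visible gap $j'$ with $m_j\sqsubseteq m_{j'}$ and $d_j(u)\le d_{j'}(u)$.*

*(iii) $e_l\sim u$ for some visible gap $l$.*

**Proof.** In (i) and (ii) we treat $j>i$, where $d_j(u)=a_j(u)$. The case $j\le i$ is symmetric.

(i) We have $d_j(u)=u(x_l)$ for some $l\ge j$. By A6 and Lemma 2(iii), $m_j\sqsubseteq x_i\vee x_l$. Hence $e_j\sqsubseteq x_i\vee u(x_l)x_l\sqsubseteq u$.

(ii) Since $a_j(u)$ is nonincreasing in $j$, it suffices to find a visible $j'$ with $i<j'\le j$ and $m_j\sqsubseteq m_{j'}$. Gap $i+1$ is itself visible. Suppose that $l$ serves for gap $j-1$. Both $m_l$ and $m_j$ absorb $x_{j-1}$, so they are comparable. If $m_j\sqsubseteq m_l$, take $j'=l$. Otherwise $x_i\sqsubseteq m_l\sqsubseteq m_j$, and we take $j'=j$.

(iii) We have $u(x_j)\le d_j(u)$ for $j>i$, and $u(x_{j-1})\le d_j(u)$ for $j\le i$. So $u\le\bigvee_je_j$ pointwise, and (i) gives $u\sim\bigvee_je_j$. All the $e_j$ absorb $x_i$, so they form a chain, whose largest member is indifferent to $u$. By (ii), $e_j\sqsubseteq e_{j'}$, so a visible gap attains the largest value. ∎

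**Theorem 1** *The following are equivalent.*

*(a) The record is consistent.*

*(b) Some relation satisfying A1 and A3–A6 has $f_k\succ g_k$ for every $k$.*

*(c) Some height vector satisfies*
$$W_h(f_k,g_k)>W_h(g_k,f_k)\qquad(1\le k\le r).\tag{6}$$

**Proof.** Clearly (a) implies (b).

Assume (c). Let $H=h_j$ on gap $j$ and $H=1$ elsewhere. For a gamble of the record, $\Pi_t$ is constant on each gap. The doubt $d_t(f_k\vee g_k)$ vanishes outside the gaps and, by (6), is positive on some gap. So (3) gives $f_k\succ_Hg_k$, and Lemma 1 gives (a).

Assume (b). For each observation $(f,g)$ we find finitely many arcs whose inequalities imply the right side of (3). Lemma 3, applied to all these arcs together, then gives (c).

Put $u=f\vee g$. Since $f\succeq u\succeq g$, we have $f\succ u$ or $u\succ g$. Reversing both the preference and the order of prizes exchanges these cases and preserves absorption, doubts and arcs. So assume $f\succ u$, and hence $f\sqsubset u$.

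Choose $x_i$ with $f(x_i)=1$, and apply Lemma 4 to $u$. Call a gap $l$ *decisive* if it is visible and $e_l\sim u$. Fix one decisive gap $l_0$. Since $x_i\sqsubseteq f\sqsubset u$, we have $d_{l_0}(u)>0$. For each nondecisive gap $j$ with $d_j(u)>0$, take one arc:

- If $j$ is visible, then $e_j\sqsubset e_{l_0}$. This is an arc from $j$ to $l_0$ with witness $x_i$, and its inequality is $h_jd_j(u)<h_{l_0}d_{l_0}(u)$.
- If $j$ is not visible, then $m_j\sqsubset m_{j'}$ for the gap $j'$ of Lemma 4(ii). This is an arc $j\xrightarrow{1}j'$ with witness $m_j$, and its inequality implies $h_jd_j(u)<h_{j'}d_{j'}(u)$.

Under these inequalities, every maximizer of $h_jd_j(u)$ is decisive. It remains to show that $\Pi_l(f)>_*\Pi_l(g)$ for every decisive $l$.

Suppose $l>i$. Then $m_l\succeq x_i$, so $f\succ u\sim e_l\succeq x_i$. Lemma 2(iii) gives $u\sqsubseteq f\vee x_i=f$, contrary to $f\sqsubset u$.

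Hence $l\le i$ and $a_l(f)=1$. If $b_l(f)\ge b_l(g)$, then $d_l(f)=d_l(u)$. Lemma 4(i), applied to $f$, then gives $u\sim e_l\sqsubseteq f$, the same contradiction. So $b_l(f)<b_l(g)$, as required. ∎

Thus $n$ numbers account for everything the axioms imply about a record. In particular, A2 places no further restriction on strict choices.

Inconsistency has a certificate of the same kind. Put
$$A_{kj}=a_j(f_k)b_j(g_k),\qquad B_{kj}=a_j(g_k)b_j(f_k).$$

**Theorem 2** *A record is inconsistent iff there is a normalized likelihood vector $(\lambda_k)$ on the observations such that*
$$\max_k\lambda_kA_{kj}\le\max_k\lambda_kB_{kj}\qquad\text{for every gap }j.\tag{7}$$
*An inconsistent record contains an inconsistent subrecord with at most $n$ observations.*

**Proof.** Conditions (6) and (7) cannot both hold. The first gives $\max_{k,j}\lambda_kA_{kj}h_j>\max_{k,j}\lambda_kB_{kj}h_j$, and the second gives the opposite weak inequality.

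Suppose that (6) has no solution. Ville's theorem of the alternative says that a real matrix $C$ has either a vector $y>0$ with $Cy>0$, or a nonzero $z\ge0$ with $z^{\top}C\le0$. For a positive integer $N$, take $C_{kj}=A_{kj}^N-nB_{kj}^N$. In the first case $h_j=y_j^{1/N}$ would solve (6). So the second case holds, and
$$\max_kz_kA_{kj}^N\le nr\max_kz_kB_{kj}^N\qquad\text{for every }j.$$
Scale $z$ to have maximum 1. Any limit point of $(z_k^{1/N})_k$ as $N\to\infty$ satisfies (7).

Finally, for each gap keep one observation with $\lambda_k>0$ that attains the right side of (7). The restriction of $\lambda$ to these observations, renormalized, still satisfies (7). ∎

In words, (7) weights the observations so that at every threshold, losing by the choices made is at least as likely as gaining by them.

## 3 Common ground

Giang [10] closes by suggesting that likelihood gambles can serve as a common ground for people whose priors differ. A precise form of this suggestion characterizes the consistent records.

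For an observation $(f,g)$, take one model for each possible prize of each gamble. A compound model is a pair $(x,y)$ with likelihood $f(x)g(y)>0$. If the same evidence is obtained in $N$ independent replications, its likelihood becomes $(f(x)g(y))^N$.

Consider a Bayesian with a prior $\pi$ on compound models and a strictly increasing second-order utility $\varphi$, as in the smooth ambiguity model [15]. She strictly prefers $f$ iff
$$\sum_{x,y}\pi(x,y)\,(f(x)g(y))^N\,(\varphi(x)-\varphi(y))>0.\tag{8}$$

**Definition 5** *Let $K\ge1$. A record is a* $(K,N)$-common ground *if one strictly increasing $\varphi$ satisfies (8) for every observation and every prior with $\max\pi\le K\min\pi$. The* margin *$\gamma$ of a record is the supremum of the numbers $c\ge0$ for which some height vector satisfies $W_h(f_k,g_k)>c\,W_h(g_k,f_k)$ for all $k$. If there is no such number, $\gamma=0$.*

The function $\varphi$ may depend on $K$ and $N$, but not on the prior or the observation. By Theorem 1, a record is consistent iff $\gamma>1$.

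**Theorem 3** *If $K<\gamma^N/n^3$, the record is a $(K,N)$-common ground. If $K>n^3\gamma^N$, it is not. Consequently, a record is consistent iff for every $K$ it is a $(K,N)$-common ground for some $N$.*

**Proof.** Put
$$S(f,g)=\sum_{x>y}(f(x)g(y))^N(\varphi(x)-\varphi(y)).$$
Up to scaling, the permitted priors are those with $1\le\pi\le K$. Over these priors the least value of the sum in (8) is $S(f,g)-KS(g,f)$. So the condition for a common ground is
$$S(f_k,g_k)>KS(g_k,f_k)\qquad(1\le k\le r).\tag{9}$$

Up to an additive constant, strictly increasing functions on the prizes correspond to height vectors through $\varphi(x_j)-\varphi(x_{j-1})=h_j^N$. Then $\varphi(x)-\varphi(y)$ lies between $D_h(y,x)^N$ and $nD_h(y,x)^N$. There are at most $n^2$ pairs $x>y$, so
$$W_h(f,g)^N\le S(f,g)\le n^3W_h(f,g)^N.\tag{10}$$

If $n^3K<\gamma^N$, some $h$ has $W_h(f_k,g_k)^N>n^3K\,W_h(g_k,f_k)^N$ for all $k$, and (10) gives (9). Conversely, (9) and (10) give $n^3W_h(f_k,g_k)^N>K\,W_h(g_k,f_k)^N$ for all $k$, so $K\le n^3\gamma^N$.

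For the last statement, take $N$ large if $\gamma>1$, and take $K>n^3$ if $\gamma\le1$. ∎

The margin is therefore the exact exponential rate at which evidence overcomes disagreement about priors. Even without replication, choices that command agreement for some $K>n^3$ must be consistent with the axioms.

## 4 Complexity of the test

We assume that prizes are rational and that positive likelihoods are given as $2^{-w}$, with the integer $w$ in binary. This also covers rational log-likelihoods, because raising all likelihoods to a common positive power does not affect the solvability of (6).

An *atom* is a constraint $z_i\le\max(z_j,z_l)+w$ on real unknowns, with an integer offset $w$. The *max-atom problem* asks whether a finite set of atoms has a solution. It is polynomial-time equivalent to deciding the winner of a mean-payoff game [16, 4, 2]. The following standard facts let us pass between strict and weak inequalities.

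**Lemma 5** *Consider a finite system of inequalities $P\ge Q$ or $P>Q$ in $p$ unknowns, where each side is a maximum of terms $z_j+w$ with integer $w$.*

*(i) Solvability is unchanged if we multiply all constants by $p$ and then replace each $P>Q$ by $P\ge Q+1$.*

*(ii) If all inequalities are weak, solvability is unchanged if we multiply all constants by $p$ and then replace each $P\ge Q$ by $P+1>Q$.*

*(iii) A solvable set of atoms with all $|w|\le w_0$ has an integer solution in $[0,pw_0]^p$.*

**Proof.** A system is solvable iff it remains solvable after some choice of one term from each $P$. Such a choice gives difference constraints. These are solvable iff every simple cycle has nonnegative weight, and positive weight when it contains a strict constraint. Cycle weights are integers and simple cycles have at most $p$ arcs, so both changes preserve this condition. Shortest-path potentials give (iii). ∎

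**Theorem 4** *The following constructions can be carried out in logarithmic space.*

*(i) A record can be turned into a set of atoms that is solvable iff the record is consistent.*

*(ii) A list of strict preferences, weak preferences and indifferences can be turned into $n+2$ sets of atoms, at least one of which is solvable iff some binary utility agrees with the list.*

*(iii) A set of $m$ atoms can be turned into a record of $O(m)$ comparisons between two-prize gambles. If the atoms are solvable, the record has a binary utility. Otherwise it is inconsistent.*

*(iv) A set of $m$ atoms can be turned into a record of $O(m)$ comparisons, each between a two-prize gamble and a sure prize, that is consistent iff the atoms are solvable.*

**Proof.** (i) Take logarithms in (6), omitting zero terms. An empty left side makes the record inconsistent. Otherwise an empty right side makes its inequality redundant. Apply Lemma 5(i), and split the maxima into atoms with auxiliary unknowns.

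(ii) Write $U=\langle\alpha,\beta\rangle$. On the listed prizes, only $\alpha(x_0)$ and $\beta(x_n)$ can vanish. Replacing such a zero by a sufficiently small positive number changes none of the listed comparisons. Also, strictly increasing values with positive coordinates extend from the listed prizes to $[0,1]$. So it suffices to search for such values.

Let $s\in\{0,\dots,n+1\}$ be the number of listed prizes with $\alpha<1$. For fixed $s$ we have $\beta(x_i)=1$ for $i<s$ and $\alpha(x_i)=1$ for $i\ge s$. Monotonicity reads
$$\alpha(x_0)<\dots<\alpha(x_{s-1})<1,\qquad 1\ge\beta(x_s)>\dots>\beta(x_n).$$
A weak preference $f\succeq g$ says that $\alpha(f)\ge\alpha(g)$ and $\beta(f)\le\beta(g)$. An indifference is two weak preferences. The value of $s$ determines whether $\alpha(g)=1$. If so, $f\succ g$ means $\beta(f)<\beta(g)$; if not, it means $\alpha(f)>\alpha(g)$. Take logarithms, represent $\log 1$ by an extra unknown, and proceed as in (i).

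For the remaining parts we first prepare the atoms. Replace each atom by $z_i\le\max(z_j,z_{l'})+w$ and $z_{l'}\le z_l$, where $z_{l'}$ is a new unknown numbered after all the original ones. Then apply Lemma 5(ii). We obtain an equivalent system in $p=O(m)$ unknowns, with constraints of the forms
$$z_i<z_j+w\qquad\text{or}\qquad z_i<\max(z_j,z_l)+w\quad(i,j<l).\tag{11}$$
Let $w_0$ bound the absolute values of the original offsets, and put $T=p^2w_0+1$ and $M=T+1$. All offsets in (11) satisfy $|w|\le T$. By Lemma 5(iii) and scaling by $p$, if (11) is solvable, it has an integer solution in $[0,T]^p$.

(iii) Use the prizes $y_i=i/(p+1)$ for $1\le i\le p+1$. Substitute $L_i=2^{z_i-iM}$ for $i\le p$, and put $L_{p+1}=0$. Each constraint in (11) takes the form
$$\sigma L_i<\max(\tau L_j,L_l),\qquad i,j<l,\quad 0<\sigma,\tau<1.\tag{12}$$
For the first form take $l=p+1$, $\sigma=2^{(i-l)M}$ and $\tau=2^{(j-l)M+w}$. For the second take $\sigma=2^{(i-l)M-w}$ and $\tau=2^{(j-l)M}$. Record the observation
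$$f=\{1/y_{p+1},\ \sigma/y_i\}\ \succ\ g=\{1/y_l,\ \tau/y_j\}.$$

A solution in $[0,T]^p$ gives $1>L_1>\dots>L_{p+1}=0$. The values $U(y_i)=\langle1,L_i\rangle$ extend to a binary utility, which agrees with the record by (12).

Conversely, suppose the record is consistent. Take $h$ from Theorem 1, and put $L_i=D_h(y_i,y_{p+1})$ for $i\le p$ and $L_{p+1}=0$. Then
$$\sigma D_h(y_i,y_l)\le W_h(g,f)<W_h(f,g)=\max(\tau L_j,L_l).$$
Also $\sigma L_l<\max(\tau L_j,L_l)$. Since $L_i=\max(D_h(y_i,y_l),L_l)$, inequality (12) holds. So $z_i=\log_2L_i+iM$ solves (11).

(iv) If $y<x<y'$ and $G=\{\sigma/y,\tau/y'\}$, then $W_h(G,x)=\tau D_h(x,y')$ and $W_h(x,G)=\sigma D_h(y,x)$. For a block $I$ of consecutive gaps, write $E(I)=\log_2\max_{j\in I}h_j$. One observation of the permitted kind can thus express any inequality $E(I)<E(J)+w$ for adjacent blocks $I,J$, in either order.

Lay out two consecutive gaps $e,e'$ for each constraint in (11), reading the first form as the case $l=j$. After all these gaps, place gaps $\rho_1,\dots,\rho_p$. Let $I_0$ be the block of all gaps before $\rho_1$. Impose $E(I_0)<E(\{\rho_1\})$ and, for each constraint,
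$$\begin{aligned}
E(\{e\})&<E((e,\rho_j])-jM,\\
E(\{e'\})&<E((e',\rho_l])-lM,\\
E(\{e,e'\})&>E((e',\rho_i])-iM-w.
\end{aligned}$$

If heights satisfy these inequalities, the gaps in $I_0$ do not affect the right sides. Hence $z_i=E([\rho_1,\rho_i])-iM$ solves (11).

Conversely, take an integer solution in $[0,T]^p$. Give $\rho_i$ the log-height $z_i+iM$, and give $e,e'$ the log-heights $z_j-\frac12$ and $z_l-\frac12$. The heights increase along $\rho_1,\dots,\rho_p$ and exceed all those in $I_0$, so every imposed inequality holds. Theorem 1 finishes the argument.

All four constructions use only sorting and a fixed number of rounds of integer arithmetic, so logarithmic space suffices. ∎

Testing the axioms thus has the full difficulty of the max-atom problem, even when every question is whether to buy a two-prize gamble at a stated price.

Algorithms for mean-payoff games transfer to both tests. The games can be solved deterministically in $2^{O(\log^2L)}$ bit operations on inputs of length $L$ [17], so the tests can too. A polynomial bound for the games, as announced in [8], makes the tests polynomial. Theorems 1–4 do not depend on either preprint.

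## 5 An example

Take the prizes $0,\ 0.25,\ 0.5,\ 0.75,\ 1$ and a parameter $0<\ell\le1$. Table 1 lists four choices.

| $k$ | Chosen $f_k$ | Rejected $g_k$ | Inequality (6) |
|---|---|---|---|
| 1 | $0.25$ | $\{0.5/0,\ 1/0.5\}$ | $0.5h_1>h_2$ |
| 2 | $\{1/0.5,\ 0.5/1\}$ | $0.75$ | $0.5h_4>h_3$ |
| 3 | $\{\ell/0,\ 1/0.75\}$ | $0.5$ | $h_3>\ell\max(h_1,h_2)$ |
| 4 | $0.5$ | $\{1/0.25,\ \ell/1\}$ | $h_2>\ell\max(h_3,h_4)$ |

Table 1: A record and its inequalities

The product of the four ratios of left side to right side is at most $1/(4\ell^2)$. With $c=(2\ell)^{-1/2}$, the heights $(2c,1,1,2c)$ make each ratio equal to $c$. So $\gamma=(2\ell)^{-1/2}$, and the record is consistent exactly when $\ell<0.5$.

For $\ell=0.6$, the vector $\lambda=(1,1,1,1)$ satisfies (7). Any three of the choices are nevertheless consistent. The heights $(1,13,10,21)$ satisfy all rows but the first, and $(5,2,1,3)$ satisfy all but the third. Their reversals cover the other two cases. So this record attains the bound $n=4$ of Theorem 2.

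For $\ell=1/8$ the margin is 2. By Theorem 3, sixteen replications make the record a common ground for all prior odds up to 1000 to 1.

No binary utility $\langle\alpha,\beta\rangle$ agrees with the first two rows. Since $\alpha(g_1)\ge\alpha(0.25)$, the first row requires $\beta(0.25)<1$, and so $\alpha(0.25)=1$. Since $\beta(f_2)\ge\beta(0.75)$, the second requires $\alpha(0.75)<1$. This contradicts monotonicity. The decision maker avoids ambiguity among low prizes and seeks it among high ones. The axioms allow this pattern, while binary utility excludes it.

The construction of a binary utility in [10] rests on Theorem 3 there, which asserts that every prize is indifferent to some gamble on the prizes 0 and 1. That assertion does not follow from A1–A6. Under the relation $\succeq_H$ with heights $(4,1,1,4)$, the gamble $\{\sigma/1,\tau/0\}$ is strictly better than $0.5$ if $\sigma\ge\tau$, and strictly worse otherwise.

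## 6 Related works

Finite tests of decision theories go back to Afriat [1] for consumer choice and Fishburn [9] for expected utility. Polisson, Quah and Renou [18] give tests for a broad class of models of risk and uncertainty. For expected utility, a mixture of strict preferences is a strict preference, and the test follows from linear separation. That argument is unavailable here, because mixing can turn a strict preference into an indifference. Lemmas 3 and 4 take its place.

Giang and Shenoy [12] obtain binary utility for likelihood gambles by postulating that prizes have equivalents among gambles on the best and worst prize. Cattaneo [5] studies a wider family of likelihood-based decision rules. We know of no earlier finite test for A1–A6 or for binary utility.

The closest structural result is due to Devillet and Teheux [7], who classify order-preserving semilattice operations on chains. This corresponds to gambles in which all positive likelihoods equal 1. Lemma 2(iii) and (iv) are their convex-ideal and linear-filter properties. Katz, Nitica and Sergeev [14] describe tropically convex sets with convex complement, of which a single upper contour set of $\succeq$ is an instance. Theorem 1 treats arbitrary likelihoods and comparisons at all preference levels with one vector of heights.

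The reading of qualitative utility as an order of magnitude of expected utility appears in Wilson [20] and in Giang and Shenoy [11]. Theorem 3 shows that agreement among Bayesians accounts for exactly the strict records allowed by the axioms, including those with no binary utility. Its priors form an interval of measures in the sense of DeRobertis and Hartigan [6], and (9) is the gain–loss criterion of Bernardo and Ledoit [3].

The link between max-linear inequalities and mean-payoff games is due to Möhring, Skutella and Stork [16] and was developed in [4, 2]. The alternative between (6) and (7) is a known duality for such systems [2, 13]; the new step is its connection to the axioms. The device of raising coefficients to a large power is also standard, and Schewe [19] uses it for these games.

## 7 Conclusion and further work

A finite record of strict choices obeys the axioms for likelihood gambles exactly when a system of max-linear inequalities is solvable, with one unknown for each gap between prizes. A solution gives an explicit preference relation. When there is none, a likelihood vector on at most $n$ observations refutes the record. The margin of the system is the rate at which replicated evidence brings Bayesians into agreement with the record, and deciding solvability is equivalent to solving a mean-payoff game.

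Exact indifferences are covered here only for binary utility, in Theorem 4(ii). A test of A1–A6 for data that include exact indifferences remains to be found.
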